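\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Move the Target: A Short Proof for SVRG with Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Babanezhad et al.\ showed that the stochastic variance-reduced gradient (SVRG) method keeps its convergence rate when its full gradients are computed with a suitably decreasing error. We give a shorter proof of their bound. It measures the distance to a shifted target instead of the minimizer, so that no estimate of the second moment of the search direction is needed. What remains is one difference of squares, one use of smoothness and a telescoping sum. The same lines (i) give a smaller contraction factor, (ii) remove the quadratic error term, and (iii) allow all step sizes up to $1/L$. The shift has a counterpart in accelerated variants of SVRG, but here it appears only in the analysis and the algorithm is unchanged.
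\end{abstract}

\section{Introduction}

Many learning problems ask for the minimizer of an average of $n$ smooth convex losses,
\begin{equation}
\label{eq:problem}
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
When $f$ is strongly convex, the \emph{stochastic variance-reduced gradient} (SVRG) method of Johnson \& Zhang~\cite{jz} solves~\eqref{eq:problem} at a linear rate. It corrects each sampled gradient using a full gradient computed at an occasionally updated \emph{snapshot}. The main theorem of Babanezhad et al.~\cite[Proposition~1]{practical} bounds the effect of an error in this full gradient, and is the basis of their growing-batch methods.

Their proof carries the error through the argument of~\cite{jz}. That argument is the simplest earlier one we know, and it is still the one given in recent expositions of the exact method~\cite{lodhi,weissmann}. Most of its work goes into bounding the second moment of the search direction. One inserts the component gradients at the minimizer, splits the square in two, recognizes a centered random variable, separates it from the error, and bounds both halves by objective gaps.

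This note shows that all of those steps can be skipped. After fixing notation (\S\ref{sec:notation}), we state the theorem of~\cite{practical} and the stronger bound that our proof yields (\S\ref{sec:error}). We then describe the idea and its relation to earlier work, in particular that of Allen-Zhu~\cite{katyusha} and Zhou et al.~\cite{zhou} (\S\ref{sec:shift}). The complete proof is Appendix~\ref{app:main}, and the other appendix material concerns only variants.

\section{Notation and Algorithm}
\label{sec:notation}

As in~\cite{practical}, each $f_i$ is convex with an $L$-Lipschitz gradient $f_i'$, and $f$ is $\mu$-strongly convex with minimizer $x^*$. We write $F(x)=f(x)-f(x^*)$. Epoch $s$ begins with a snapshot $x_0=x^s$ and an estimate
\[
\mu^s=f'(x^s)+e^s
\]
of its gradient. The error $e^s$ may be biased and may depend on the past in any way. For $t=1,\dots,m$ the method draws a fresh uniform index $i_t\in\{1,\dots,n\}$ and sets
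\begin{equation}
\label{eq:svrg}
x_t=x_{t-1}-\eta\big(f_{i_t}'(x_{t-1})-f_{i_t}'(x^s)+\mu^s\big),
\end{equation}
where $\eta>0$. The next snapshot $x^{s+1}$ is drawn uniformly from $x_1,\dots,x_m$.

Besides convexity we use two textbook inequalities. Strong convexity gives $\norm{x-x^*}^2\le 2F(x)/\mu$, and smoothness gives, for all $x$ and $y$,
\begin{equation}
\label{eq:smooth}
\ip{f'(x)}{y-x}+\frac1{2L}\cdot\frac1n\sum_{i=1}^n\norm{f_i'(x)-f_i'(y)}^2\le f(y)-f(x).
\end{equation}
This is~\cite[Theorem~2.1.5]{nesterov} averaged over $i$, the same fact that~\cite{practical} starts from. To verify it, note that $\phi(u)=f_i(u)-f_i(x)-\ip{f_i'(x)}{u-x}$ is non-negative with an $L$-Lipschitz gradient, so $0\le\phi(y-\phi'(y)/L)\le\phi(y)-\norm{\phi'(y)}^2/(2L)$.

Our statements involve the classical contraction factor $\rho$ and a second factor $\rho_*$,
\[
\rho=\frac1{1-2\eta L}\left(\frac1{m\mu\eta}+2\eta L\right),
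\qquad
\rho_*=\frac{(1-\eta L)^2}{m\mu\eta}+\eta L.
\]
Note that $\rho>0$ means exactly that $\eta L<1/2$.

\section{SVRG with an Inexact Full Gradient}
\label{sec:error}

The following is the theorem of Babanezhad et al., with their standing assumptions written out.

\begin{thm}[{\cite[Proposition~1]{practical}}]
\label{thm:source}
Suppose that $\norm{x_t-x^*}\le Z$ for all $t$ and that $0<\rho<1$. Then
\[
\E F(x^{s+1})\le\rho\,\E F(x^s)+\frac{Z\,\E\norm{e^s}+\eta\,\E\norm{e^s}^2}{1-2\eta L}.
\]
\end{thm}

The short proof leads directly to a stronger statement.

\begin{thm}
\label{thm:main}
Suppose that $\norm{x_t-x^*}\le Z$ for all $t$ and that $\eta\le1/L$. Then for every $m\ge1$,
\[
\E F(x^{s+1})\le\rho_*\,\E F(x^s)+(1+\eta L)\,Z\,\E\norm{e^s}.
\]
\end{thm}

Both are proved in Appendix~\ref{app:main}. For the usual example $\eta=1/(10L)$ and $m=50L/\mu$, the factor improves from $\rho=0.5$ to $\rho_*=0.262$.

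The statement in~\cite{practical} draws the snapshot from $x_1,\dots,x_m$, while the sum in its proof runs over $x_0,\dots,x_{m-1}$. Our argument produces the stated range. Appendix~\ref{app:variants} shows that Proposition~\ref{thm:source} follows for the other range as well.

\subsection{Non-Uniform Sampling}

Suppose that $f_i'$ is $L_i$-Lipschitz with $L_i>0$, and let $\bar L$ be the mean of the $L_i$. Following Xiao \& Zhang~\cite{xz}, one may draw $i$ with probability $L_i/(n\bar L)$ and multiply the gradient difference in~\eqref{eq:svrg} by $\bar L/L_i$. Both propositions then hold with $\bar L$ in place of $L$ (Appendix~\ref{app:variants}). This recovers the extension in~\cite[\S3.1]{practical}.

\subsection{Unbounded Iterates}

The constant $Z$ enters only at the end of the proof. Changing that last step removes the assumption while keeping the factor $\rho$.

\begin{thm}
\label{thm:noZ}
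If $\eta L<1/2$, then with no bound on the iterates,
\[
\E F(x^{s+1})\le\rho\,\E F(x^s)+\frac{1+\eta L}{4\mu\eta L\,(1-2\eta L)}\,\E\norm{e^s}^2.
\]
\end{thm}

The proof is in Appendix~\ref{app:noZ}. In particular, any batch schedule with $\E\norm{e^s}^2=O(\tilde\rho^{\,s})$ for some $0<\tilde\rho<\rho<1$ gives $\E F(x^s)=O(\rho^s)$.

\subsection{Arbitrary Epoch Length}

The condition $0<\rho<1$ forces $\eta<1/(4L)$ and $m>L/\mu$. With exact full gradients, our proof gives linear convergence without either restriction.

\begin{thm}
\label{thm:anym}
If $e^s=0$ and $\eta<1/L$, then for every $m\ge1$,
\[
\E F(x^{s+1})\le\left(1-\min\left\{\frac{1-\eta L}2,\frac{m\mu\eta}4\right\}\right)\E F(x^s).
\]
\end{thm}

The proof is in Appendix~\ref{app:anym}. Thus the choice $m=n$ and $\eta=1/(2L)$, which does not involve $\mu$, reduces the expected gap by a factor $\epsilon$ in $O((n+L/\mu)\log(1/\epsilon))$ gradient evaluations. Sebbouh et al.~\cite{sebbouh} obtain this complexity for $m=n$ with a modified method, which uses a weighted snapshot and does not restart the inner loop from it.

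\section{Shifting the Target}
\label{sec:shift}

The classical proof follows $\norm{x_t-x^*}^2$. We follow
\[
\norm{x_t+\eta\mu^s-w}^2,\qquad\text{where } w=(1-\eta L)\,x^*+\eta L\,x^s.
\]
Each of the two changes has one purpose. Adding $\eta\mu^s$ means that the expansion contains the square of $f_i'(x_t)-f_i'(x^s)$ instead of the square of the whole search direction. This square does not involve $e^s$, and it is already the one that appears in~\eqref{eq:smooth}. Moving the target from $x^*$ to $w$ then supplies the inner product in~\eqref{eq:smooth}, with exactly the right weight. The table compares the steps of the two proofs.

\begin{center}
\begin{tabular}{lcc}
\hline
Step & Proof in~\cite{practical} & Appendix~\ref{app:main}\\
\hline
Insert the gradients $f_i'(x^*)$ & yes & no\\
Split using $\norm{a+b}^2\le2\norm a^2+2\norm b^2$ & yes & no\\
Center the noise and separate it from $e^s$ & yes & no\\
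Bound a variance by a second moment & yes & no\\
Absorb a multiple of $F(x_t)$ and divide by $1-2\eta L$ & yes & no\\
Smoothness inequality~\eqref{eq:smooth} & twice & once\\
Convexity, strong convexity, Cauchy--Schwarz & once each & once each\\
\hline
\end{tabular}
\end{center}

Both changes have precedents. Allen-Zhu~\cite{katyusha} applies~\eqref{eq:smooth} between the iterate and the snapshot, and cancels the resulting inner product by building a pull toward the snapshot into the Katyusha algorithm. Shang et al.~\cite[\S4.3]{vrsgd} note that an SVRG-type method can be rewritten in such a momentum form. Offsetting the iterate by a guess of the gradient, here $\mu^s$, is the standard device of optimistic online learning~\cite{rs}.

The closest work is that of Zhou et al.~\cite{zhou}, whose accelerated method Acc-SVRG-G contains both shifts. If their parameter $\tau_k$ is held at $1-\eta L$, then between snapshot updates their query points follow~\eqref{eq:svrg}. For $e^s=0$, our one-step inequality~\eqref{eq:step} is their Proposition~4.1 after a change of variables and the omission of a non-negative term. What we add is the use of this potential for unmodified SVRG, with two observations. Shifting by the \emph{inexact} $\mu^s$ leaves only a term linear in the error, and the deterministic first step of each epoch cancels that shift exactly. Our proof invokes no result from these papers.

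\section{Discussion}

With a suitable target, the convergence bound for SVRG with error follows from one identity and the basic inequalities for smooth convex functions. The factor $1/(1-2\eta L)$ and the term $\eta\,\E\norm{e^s}^2$ in Proposition~\ref{thm:source} turn out to be unnecessary. We have treated the main theorem of~\cite{practical} and its non-uniform version. We make no claim about the mixed, proximal and mini-batch methods also studied there, or about using the last iterate as the snapshot.

\appendix

\section{Convergence Rate with an Inexact Full Gradient}

\subsection{Proof of Propositions~\ref{thm:source} and~\ref{thm:main}}
\label{app:main}

Condition on the start of the epoch, so that $x^s$, $\mu^s$ and $e^s$ are fixed and all expectations are finite averages. For the analysis, run~\eqref{eq:svrg} for one extra step. Let $\theta=\eta L\le1$ and
\[
w=(1-\theta)x^*+\theta x^s,\qquad
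z_t=x_t-w+\eta\mu^s,\qquad
d_t=f'_{i_{t+1}}(x_t)-f'_{i_{t+1}}(x^s).
\]
The update~\eqref{eq:svrg} says that $z_{t+1}=x_t-w-\eta d_t$, so
\[
\norm{z_{t+1}}^2-\norm{z_t}^2
=2\eta\ip{d_t+\mu^s}{w-x_t}+\eta^2\norm{d_t}^2-\eta^2\norm{\mu^s}^2 .
\]
Drop the last term and take the expectation $\E_t$ over $i_{t+1}$. Since $\E_t[d_t+\mu^s]=f'(x_t)+e^s$,
\begin{align}
\frac{\E_t\norm{z_{t+1}}^2-\norm{z_t}^2}{2\eta}
&\le(1-\theta)\ip{f'(x_t)}{x^*-x_t}
+\theta\Big[\ip{f'(x_t)}{x^s-x_t}+\frac{\E_t\norm{d_t}^2}{2L}\Big]
+\ip{e^s}{w-x_t}\notag\\
&\le\theta F(x^s)-F(x_t)+\ip{e^s}{w-x_t}.
\label{eq:step}
\end{align}
Here the first inner product is at most $-F(x_t)$ by convexity, and the bracket is at most $F(x^s)-F(x_t)$ by~\eqref{eq:smooth}.

As $d_0=0$, we have $z_1=(1-\theta)(x^s-x^*)$, and so $\norm{z_1}^2\le2(1-\theta)^2F(x^s)/\mu$. Take expectations in~\eqref{eq:step} and average over $t=1,\dots,m$. The left side telescopes to at least $-\norm{z_1}^2/(2\eta m)$, which gives
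\begin{equation}
\label{eq:epoch}
\E F(x^{s+1})\le\rho_*F(x^s)+\E\ip{e^s}{w-x^{s+1}}.
\end{equation}
Finally, $w-x^{s+1}=\theta(x^s-x^*)-(x^{s+1}-x^*)$ has norm at most $(1+\theta)Z$. Applying Cauchy--Schwarz and removing the conditioning proves Proposition~\ref{thm:main}. Proposition~\ref{thm:source} follows, because $\theta<1/2$ implies $\rho_*\le\rho$ and $1+\theta\le1/(1-2\theta)$. \qed

\subsection{Other Sampling Rules}
\label{app:variants}

If the snapshot is drawn from $x_0,\dots,x_{m-1}$, then $\E F(x^{s+1})$ increases by at most $\E F(x^s)/m$, since $F(x_m)\ge0$. From $\mu\le L$ we get $1/m\le\theta/(m\mu\eta)$, so for $\theta<1/2$,
\[
\rho_*+\frac1m\le\frac{(1-\theta)^2+\theta}{m\mu\eta}+\theta\le\frac1{m\mu\eta}+\theta\le\rho.
\]
Hence Proposition~\ref{thm:source} holds for this rule too.

For non-uniform sampling, set $\theta=\eta\bar L$ and $d_t=(\bar L/L_i)\,(f_i'(x_t)-f_i'(x^s))$ with $i=i_{t+1}$. We still have $d_0=0$ and $\E_t[d_t+\mu^s]=f'(x_t)+e^s$. The argument for~\eqref{eq:smooth}, applied to each $f_i$ with its own constant, gives
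\[
\frac{\E_t\norm{d_t}^2}{2\bar L}
=\frac1n\sum_{i=1}^n\frac{\norm{f_i'(x_t)-f_i'(x^s)}^2}{2L_i}
\le f(x^s)-f(x_t)-\ip{f'(x_t)}{x^s-x_t}.
\]
Appendix~\ref{app:main} uses nothing else about $d_t$, so it applies with $\bar L$ in place of $L$.

\section{Rates without Bounded Iterates}

Inequality~\eqref{eq:epoch} was derived without using $Z$. Both proofs below start from it, under the same conditioning.

\subsection{Proof of Proposition~\ref{thm:noZ}}
\label{app:noZ}

For every $x$,
\[
|\ip{e^s}{x-x^*}|\le\theta\mu\norm{x-x^*}^2+\frac{\norm{e^s}^2}{4\theta\mu}
\le2\theta F(x)+\frac{\norm{e^s}^2}{4\theta\mu}.
\]
Applying this to both parts of $w-x^{s+1}=\theta(x^s-x^*)-(x^{s+1}-x^*)$ in~\eqref{eq:epoch} gives
\[
(1-2\theta)\,\E F(x^{s+1})\le(\rho_*+2\theta^2)F(x^s)+\frac{1+\theta}{4\theta\mu}\norm{e^s}^2.
\]
Since $2\theta^2\le\theta$, we have $\rho_*+2\theta^2\le(1-2\theta)\rho$. Divide by $1-2\theta$ and remove the conditioning. \qed

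\subsection{Proof of Proposition~\ref{thm:anym}}
\label{app:anym}

Let $\delta=\min\{1-\eta L,\,m\mu\eta/2\}$. The number $(1-\delta)/\eta$ is at least $L$, so it is also a Lipschitz constant for every $f_i'$. Using it in place of $L$ in~\eqref{eq:epoch}, with $e^s=0$, gives the factor
\[
\frac{\delta^2}{m\mu\eta}+1-\delta\le1-\frac\delta2,
\]
as claimed. \qed

\end{document}
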